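\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bT}{\mathbb{T}}
\newcommand{\TV}{\mathrm{d}_{\mathrm{TV}}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\tr}{\mathrm{tr}\,}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\tmix}{\tau_{\mathrm{mix}}}
\newcommand{\MAMLA}{\textsf{MAMLA}}
\newcommand{\Slow}{\mathsf{Slow}}
\newcommand{\Geom}{\mathsf{Geom}}
\newcommand{\Curv}{\mathsf{Curv}}
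\newcommand{\Tilt}{\mathsf{Tilt}}

\title{\bf Nearly tight cold-start mixing bounds for the\\
Metropolis-adjusted Mirror Langevin algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Srinivasan, Wibisono and Wilson introduced the Metropolis-adjusted Mirror Langevin algorithm and gave the mixing time bound $\mu^{-1}\max\{d^3,\lambda d,\beta^2\}\log(M/\delta)$.
Here the start is $M$-warm, $\delta$ is the error, and the potential is $\mu$-convex, $\lambda$-smooth and $\beta$-Lipschitz relative to a self-concordant mirror function.
They asked whether $d^3$ can be lowered on structured domains, and whether the Lipschitz condition is needed.
We answer both questions.
We prove the bound $\mu^{-1}(d^{\gamma}+\lambda d+\beta^{3/2})\log(M/\delta)$, with $\gamma=1$ for log-barriers of polytopes, $\gamma=3/2$ for log-barriers of convex quadratic constraints, and $\gamma=3$ in general.
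In each class we construct an instance on which no fixed step size beats this bound by more than the square of its logarithm.
These lower bounds concern cold starts, $\log M=\widetilde\Omega(d+\beta)$; they assume that $\mu\le\min\{1/4,\lambda/2\}$, that $\beta^2\ge16\lambda d$, and that the bound is at most $e^{c\sqrt d}$.
The same three exponents govern uniform sampling.
Without the Lipschitz condition, the spectral gap can be zero at every step size, even in dimension one.
\end{abstract}

\section{Introduction}

Many distributions in statistics and computation live on a convex body $\K\subset\R^d$, such as a simplex, a polytope, or an intersection of ellipsoids.
Suppose that the target $\Pi$ has density $\pi\propto e^{-f}$ on $\K$.
Mirror methods handle the constraint by means of a convex \emph{mirror function} $\phi$ whose gradient maps the interior of $\K$ onto $\R^d$.
From a point $x$, the Mirror Langevin algorithm \citep{zhang} moves to the point $z$ determined by
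\begin{equation}\label{eq:mla}
\nabla\phi(z)=\nabla\phi(x)-h\nabla f(x)+\sqrt{2h}\,\nabla^2\phi(x)^{1/2}\xi,\qquad \xi\sim\mathcal N(0,I_d).\tag{\textsf{MLA}}
\end{equation}
\citet{sww} removed the bias of this step with a Metropolis--Hastings filter, and named the result \MAMLA{}.
For a self-concordant $\phi$, their theorem allows a step size $h$ of order $1/\max\{d^3,\lambda d,\beta^2\}$, and gives mixing in $O(h^{-1}\min\{1/\mu,\nu\}\log(M/\delta))$ iterations.
Here $\nu$ is the symmetry parameter of $\phi$; all terms are defined in Section~\ref{sec:prelim}.
In their experiments on uniform sampling, however, acceptance rates stay high for $h$ as large as $1/d$.
Their conclusion asks whether structured domains permit $h\asymp d^{-\gamma}$ with $\gamma<3$, and whether relative Lipschitz continuity can be weakened or dropped.

\begin{framed}
\noindent\textbf{The problem}\quad
How many iterations does \MAMLA{} need in the worst case, if its step size may be tuned with full knowledge of the instance?
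\end{framed}

\subsubsection*{A summary of our work}
We solve this problem for cold starts, up to logarithmic factors and in the parameter range of Theorem~\ref{thm:lower}.
The answer is expressed through
\[
\Lambda=d^{\gamma}+\lambda d+\beta^{3/2},\qquad
\gamma=\begin{cases}1&\text{for log-barriers of polytopes,}\\
3/2&\text{for log-barriers of convex quadratic constraints,}\\
3&\text{for general self-concordant mirror functions.}\end{cases}
\]
\begin{enumerate}
\item With $h\asymp1/\Lambda$, \MAMLA{} mixes in $O(\Lambda\min\{1/\mu,\nu\}\log(M/\delta))$ iterations, for all values of the parameters (Theorem~\ref{thm:upper}).
\item Each class contains an instance on which every step size needs this many iterations, up to a squared logarithm, once $\log M=\widetilde\Omega(d+\beta)$ (Theorem~\ref{thm:lower} and Corollary~\ref{cor:uniform}).
In particular, the factor $d^3$ of \citet{sww} is a property of the algorithm under their assumptions, and no sharper analysis can lower the exponent.
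\item The dependence on $\beta$ improves from $\beta^2$ to $\beta^{3/2}$ and no further.
If $\beta=\infty$, even the Newton Langevin case $f=\phi$ can have zero spectral gap for all $h$ (Proposition~\ref{prop:nolip}).
\end{enumerate}

\paragraph*{The special case of an ellipsoid}
For uniform sampling from any ellipsoid with its log-barrier, the best spectral gap over all step sizes is $d^{-3/2}$, up to a factor $O(\sqrt{\log d})$ (Proposition~\ref{prop:ball}).
Thus the scaling $1/d$ suggested by the experiments fails in the worst case.
The obstruction is at the centre of the ellipsoid, which is a natural place to start, but which acceptance rates measured in equilibrium do not see.

\subsection{Related work}
We know of no earlier lower bound for \MAMLA{}, and of no published improvement of its upper bound.
\citet{mapla} analyse a primal variant, obtain better rates for it under stronger forms of self-concordance, and note that the analysis of \MAMLA{} does not benefit from those conditions.
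\citet{ccrz} reach a nearly linear dimension dependence with a different algorithm, which assumes exact simulation of mirror Brownian motion.

On a polytope with $m$ constraints, the Dikin walk mixes in $O(md)$ steps from a warm start \citep{kn,sv}, and the sampler of \citet{gsty} takes $\widetilde O(m)$ iterations from a cold start.
Our results show that \MAMLA{} matches the first bound and cannot match the second.
For $m$ quadratic constraints, the Dikin walk analyses of \citet{nar} and \citet{kv} give $md^2$, whereas we obtain $md^{3/2}$.

Our lower bound follows a plan familiar from the Euclidean Metropolis-adjusted Langevin algorithm \citep{chewi,lst,wsc}: short steps move slowly, and long steps are rejected somewhere.
The closest result is the $\widetilde\Omega(\lambda d/\mu)$ bound of \citet{lst} from exponentially warm starts, of which our term $\lambda d$ is the mirror analogue.
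The terms $d^\gamma$ and $\beta^{3/2}$ come from the variation of the metric.
That rejection probabilities tending to one preclude geometric convergence goes back to \citet{rt}.

\paragraph*{Organisation}
Section~\ref{sec:prelim} fixes definitions.
Section~\ref{sec:results} states and discusses the results, Section~\ref{sec:proofs} proves them, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

\paragraph*{Notation}
The letters $c,C$ denote positive universal constants that may change between occurrences.
The symbols $O(\cdot)$, $\lesssim$ and $\asymp$ hide such constants.
We write $|u|$ for the Euclidean norm, $\|u\|_B^2=B[u,u]=u^\top Bu$, and $\|\cdot\|_F$ for the Frobenius norm of a matrix or tensor.
The norm of a multilinear form is its supremum over unit vectors.
We put $\|u\|_x=\|u\|_{\nabla^2\phi(x)}$, denote its dual norm by $\|u\|_x^*$, and denote the associated Riemannian distance by $d_\phi$.

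\subsection{Function classes}
A mirror function is a $C^3$ function on the interior of $\K$ with positive definite Hessian, whose gradient blows up at $\partial\K$.
We use three classes $\F_1\subset\F_{3/2}\subset\F_3$.
\begin{itemize}
\item $\F_3$ contains the mirror functions that are self-concordant: $|\nabla^3\phi(x)[u,u,u]|\le2\|u\|_x^3$.
\item $\F_{3/2}$ contains the functions $-\sum_{i=1}^m\log q_i$, where the $q_i$ are concave polynomials of degree at most two and $\mathrm{int}\,\K=\{x:q_i(x)>0\text{ for all }i\}$. Constraints may be repeated.
\item $\F_1$ is the subclass of $\F_{3/2}$ in which all $q_i$ are affine.
\end{itemize}
Taking the self-concordance parameter to be $1$ loses nothing: if it is $\alpha$, replacing $(\phi,h)$ by $(\alpha^2\phi,\alpha^2h)$ leaves the algorithm unchanged.

We call $\phi$ \emph{$\nu$-symmetric} if $\|u\|_x^2\le\nu$ whenever $x\pm u\in\K$, and we allow $\nu=\infty$.
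Every $\phi\in\F_{3/2}$ is $2m$-symmetric, as shown for ellipsoids by \citet[Lemma 5.5]{sww}.
Indeed, if $q_i(x\pm u)/q_i(x)=1\pm a-b\ge0$, then $b\ge0$ and the $i$th constraint contributes $a^2+2b\le2$ to $\|u\|_x^2$.

\begin{proposition}[{\citealp[\S5.1]{nesterov}; \citealp[Lemma 3.1]{nt}}]\label{prop:sc}
Let $\phi\in\F_3$, and let $\psi$ be its convex conjugate.
Then $\psi$ is self-concordant on $\R^d$ and $\nabla\psi=(\nabla\phi)^{-1}$.
If $r=\|z-x\|_x<1$, then $z\in\mathrm{int}\,\K$, $d_\phi(x,z)\le-\log(1-r)$, and
\[
(1-r)^2\nabla^2\phi(x)\preceq\nabla^2\phi(z)\preceq(1-r)^{-2}\nabla^2\phi(x).
\]
The same Hessian comparison holds for $\psi$.
If $d_\phi(x,z)\le1/4$, then $\|z-x\|_x\le2d_\phi(x,z)$.
\end{proposition}

\subsection{Markov chains, spectral gap and mixing time}
Let $p_x$ be the density of the proposal \eqref{eq:mla}.
\MAMLA{} accepts $z$ with probability $\min\{1,e^{\cA}\}$, where
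\begin{multline}\label{eq:A}
\cA=\log\frac{\pi(z)p_z(x)}{\pi(x)p_x(z)}
=f(x)-f(z)+\frac32\log\frac{\det\nabla^2\phi(x)}{\det\nabla^2\phi(z)}\\
+\frac{|\xi|^2}2-\frac1{4h}\|\nabla\phi(z)-\nabla\phi(x)-h\nabla f(z)\|_z^{*2}.
\end{multline}
The \emph{acceptance rate} at $x$ is $a(x)=\E_\xi\min\{1,e^\cA\}$.
The one-step distributions $\cT_x$ form a $\Pi$-reversible kernel $\cT$, with
\[
\mathcal E(u)=\frac12\iint(u(z)-u(x))^2\,\cT_x(dz)\,\Pi(dx),\qquad
\gap(h)=\inf_u\frac{\mathcal E(u)}{\Var_\Pi(u)}.
\]
Mixing times refer to the lazy chain $\bT=(I+\cT)/2$, which is positive semidefinite on $L^2(\Pi)$.
A distribution $\Pi_0$ is \emph{$M$-warm} if $\Pi_0\le M\Pi$.
For $\delta\in(0,1/4]$, let $\tmix(h;M,\delta)$ be the least $j$ such that $\TV(\Pi_0\bT^j,\Pi)\le\delta$ for all $M$-warm $\Pi_0$.
The usual $L^2$ estimate gives
\begin{equation}\label{eq:l2}
\tmix(h;M,\delta)\lesssim\gap(h)^{-1}\log(M/\delta).
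\end{equation}

\section{The worst-case mixing time of \MAMLA{}}\label{sec:results}

\subsection{Mixing time analysis}
An \emph{instance} is a triple $(\K,\phi,f)$ with $f\in C^2(\mathrm{int}\,\K)$.
Given $\gamma\in\{1,3/2,3\}$ and $\mu,\lambda,\beta\ge0$, the assumptions are
\begin{itemize}
\item[$(\mathbf A_1)$] $\phi\in\F_\gamma$;
\item[$(\mathbf A_2)$] $\mu\nabla^2\phi\preceq\nabla^2f\preceq\lambda\nabla^2\phi$;
\item[$(\mathbf A_3)$] $\|\nabla f(x)\|_x^*\le\beta$ for all $x\in\mathrm{int}\,\K$.
\end{itemize}
Recall that $\Lambda=d^\gamma+\lambda d+\beta^{3/2}$.

\begin{theorem}[Upper bound]\label{thm:upper}
Assume $(\mathbf A_1)$--$(\mathbf A_3)$, and let $\phi$ be $\nu$-symmetric.
For $0<h\le c/\Lambda$,
\[
\frac1{\gap(h)}\lesssim\frac{\min\{1/\mu,\nu\}}h,\qquad
\tmix(h;M,\delta)\lesssim\frac{\min\{1/\mu,\nu\}}h\,\log\frac M\delta.
\]
\end{theorem}

\begin{theorem}[Lower bound]\label{thm:lower}
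Let $\gamma\in\{1,3/2,3\}$, let $N\ge1$ be an integer, and let $0\le\mu\le1/(4N)$, $\lambda\ge2\mu$ and $\beta^2\ge16\lambda d$.
Put $\tau_\star=N\Lambda\log(M/\delta)$ and $L=\log\tau_\star$, and suppose that
\[
L\le c\sqrt d\qquad\text{and}\qquad\log M\ge C(dL+\beta).
\]
Then there is an instance in dimension $d$ satisfying $(\mathbf A_1)$--$(\mathbf A_3)$ such that
\[
\inf_{h>0}\tmix(h;M,\delta)\gtrsim\frac{N\Lambda}{L^2}\,\log\frac M\delta .
\]
If $\mu=\lambda=\beta=0$, the instance has $f=0$.
It then has $2(N+d-1)$ constraints if $\gamma=1$, has $N+1$ constraints if $\gamma=3/2$, and is $(2N+16)$-symmetric if $\gamma=3$.
\end{theorem}

For $0<\mu\le1/4$, take $N=\lfloor1/(4\mu)\rfloor$.
Under the conditions of Theorem~\ref{thm:lower}, the two theorems then identify the worst-case mixing time at the best step size, within a factor $O(L^2)$, as
\[
\frac{d^\gamma+\lambda d+\beta^{3/2}}{\mu}\,\log\frac M\delta .
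\]
If $N$, $\lambda$, $\beta$ and $\log(M/\delta)$ are polynomial in $d$, then $L=O(\log d)$.

\subsubsection*{The Newton Langevin case without a Lipschitz condition}
\begin{proposition}\label{prop:nolip}
Let $\K=[0,1]$ and $f(x)=\phi(x)=x^{-2}+2(1-x)^{-1}$.
Then $\phi\in\F_3$, and $(\mathbf A_2)$ holds with $\mu=\lambda=1$.
For every $h>0$ we have $\gap(h)=0$, and $\tmix(h;M,1/M)/\log M\to\infty$ as $M\to\infty$.
\end{proposition}

\subsubsection{A discussion of the results}
\paragraph*{Where the exponents come from}
A proposal has local length about $\sqrt{hd}$.
Over this distance the log-determinant in \eqref{eq:A} can change by $d\sqrt{hd}$, and so can the difference of the two quadratic terms.
If $\nabla^3\psi$ is stable over a step, these changes cancel up to a Hermite polynomial of size $\sqrt h\,\|\nabla^3\psi\|_F$.
For polytopes this is $O(\sqrt{hd})$, which gives $\gamma=1$.
At the centre of a ball, a negative sixth-order term of size $h^2d^3$ survives, which gives $\gamma=3/2$.
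Self-concordance alone does not make $\nabla^3\psi$ stable, and the cancellation can fail outright.
It does so for a slight smoothing of the mirror map $x\mapsto x/(1-|x|)$, which gives $\gamma=3$.
Finally, the drift has local length $h\beta$, and the change of metric along it costs $(h\beta)^3/h$.

\paragraph*{Small $\mu$}
For $\mu>0$, \citet[Proposition 5.2]{sww} use an isoperimetric inequality in the metric $d_\phi$ with constant of order $\sqrt\mu$, following \citet{gopi}.
As stated there, it fails when $\mu$ is small.
On $[-\ell,\ell]$ with $\ell=1/\mu$, take the even self-concordant function with $\phi''(x)=(1+x^2)^{-1}+(\ell-x)^{-2}+(\ell+x)^{-2}$, and let $f=\mu\phi$.
Then $f$ varies by $O(1)$ on $[-\ell/2,\ell/2]$.
So $[-1,1]$ has mass $O(\mu)$, although it separates two sets of mass nearly $1/2$ at distance at least $1$.
We use a Poincar\'e inequality instead.
Theorem~\ref{thm:upper} thereby confirms the stated dependence $1/\mu$ in this range too.

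\subsection{Applications}

\subsubsection{Uniform sampling}
\begin{corollary}\label{cor:uniform}
Let $f=0$.
In each row below, $\inf_h\tmix(h;M,\delta)\lesssim B\log(M/\delta)$ for every instance.
\begin{center}
\begin{tabular}{lccc}
\toprule
Mirror function & \citet{sww} & $B$ & Range\\
\midrule
at most $m$ linear constraints & $md^3$ & $md$ & $m\ge4d$\\
at most $m$ convex quadratic constraints & $md^3$ & $md^{3/2}$ & $m\ge2$\\
self-concordant and $\nu$-symmetric & $\nu d^3$ & $\nu d^3$ & $\nu\ge18$\\
\bottomrule
\end{tabular}
\end{center}
In the indicated range, some instance has $\inf_h\tmix(h;M,\delta)\gtrsim B\log(M/\delta)/L^2$, provided that $L=\log(B\log(M/\delta))$ satisfies $L\le c\sqrt d$ and $\log M\ge CdL$.
\end{corollary}

The instances for these lower bounds use repeated constraints, and the one in the second row is a cylinder.
The exponent $3/2$ depends on neither feature.

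\begin{proposition}\label{prop:ball}
Let $\K\subset\R^d$ be an ellipsoid with $d\ge2$, let $\phi$ be its log-barrier, and let $f=0$.
Then $d^{-3/2}\lesssim\sup_h\gap(h)\lesssim d^{-3/2}\sqrt{\log d}$.
\end{proposition}

\subsubsection{Dirichlet distributions}
\begin{corollary}\label{cor:dir}
Let $\pi\propto\prod_{i=1}^{d+1}x_i^{a_i}$ on the $d$-dimensional simplex, with all $a_i>0$, and let $\phi$ be the log-barrier.
For a suitable $h$,
\[
\tmix(h;M,\delta)\lesssim\frac{d(1+a_{\max})+|a|^{3/2}}{a_{\min}}\,\log\frac M\delta .
\]
\end{corollary}
When all $a_i$ are of order one, this is linear in $d$; the earlier bound was cubic.

\section{Proofs}\label{sec:proofs}
Section~\ref{sec:lemmas} states the main lemmas and describes the hard instance, and Section~\ref{sec:thms} deduces the theorems.
The lemmas are proved in Sections~\ref{sec:upper} and~\ref{sec:lower}, and the remaining statements in Section~\ref{sec:rest}.

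\subsection{The main lemmas}\label{sec:lemmas}

\subsubsection*{Lemmas for the upper bound}
\begin{lemma}\label{lem:accept}
Assume $(\mathbf A_1)$--$(\mathbf A_3)$ and $h\le c/\Lambda$.
Then $a(x)\ge15/16$ for every $x$.
Moreover, $\TV(\cT_x,\cT_{x'})\le1/4$ whenever $d_\phi(x,x')\le c\sqrt h$.
\end{lemma}

Let $C_{\mathrm P}$ be the least constant such that $\Var_\Pi(u)\le C_{\mathrm P}\int\|\nabla u(x)\|_x^{*2}\,\Pi(dx)$ for all bounded, locally Lipschitz $u$ on $\mathrm{int}\,\K$.

\begin{lemma}\label{lem:poincare}
If $\phi\in\F_3$ is $\nu$-symmetric and $(\mathbf A_2)$ holds, then $C_{\mathrm P}\le\min\{1/\mu,16\nu\}$.
\end{lemma}

\begin{lemma}\label{lem:transfer}
If $\TV(\cT_x,\cT_{x'})\le1/4$ whenever $d_\phi(x,x')\le2r$, then $\gap(h)^{-1}\lesssim1+C_{\mathrm P}/r^2$.
\end{lemma}

Transferring a Poincar\'e inequality to a Markov chain by smoothing the test function is not a new idea; see \citet{transfer}.
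We include a short proof of the version we need.

\subsubsection*{The hard instance and lemmas for the lower bound}
Fix parameters as in Theorem~\ref{thm:lower}.
The hypotheses force $d$, $L$ and $M$ to exceed any given constant, if $c$ is small enough.
The \emph{product} of instances has the product domain, with the mirror functions added and the potentials added.
Its proposals are independent across factors, and $\cA$ is the sum of the factors' log-ratios.

Let $\varphi(t)=-\log(1-t^2)$, and let the \emph{$n$-cube} be $[-1,1]^n$ with $\phi=\sum_i\varphi(x_i)$.
Our instance is the product of the following factors.
\begin{itemize}
\item $\Slow$: the interval $[-1,1]$ with $\phi=N\varphi$ and $f=\mu\phi$.
\item $\Tilt$, present if $\beta>0$: the $1$-cube with $f=\mu\phi+\beta x/2$.
\item $\Curv$, present if $\lambda>0$: the $\lfloor d/2\rfloor$-cube with $f=\mu\phi+\sqrt{\lambda L|x|^2+L^2}$.
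\item $\Geom$, in the remaining $n\ge d/3$ dimensions, with $f=\mu\phi$.
For $\gamma=1$ it is the $n$-cube.
For $\gamma=3/2$ it is the unit ball with $\phi=-\log(1-|x|^2)$.
For $\gamma=3$ it is the unit ball with $\phi$ conjugate to
\begin{equation}\label{eq:psi3}
\psi(y)=r-\log(1+r),\qquad r=\sqrt{|y|^2+n^{-2}}.
\end{equation}
\end{itemize}
The function $r-\log(1+r)$ is the standard comparison function in the theory of self-concordance \citep[\S5.1]{nesterov}.

\begin{lemma}\label{lem:valid}
The instance satisfies $(\mathbf A_1)$--$(\mathbf A_3)$, and has the additional properties claimed in Theorem~\ref{thm:lower} when $\mu=\lambda=\beta=0$.
\end{lemma}

\begin{lemma}\label{lem:slow}
If $h\le cN$, then $\tmix(h;M,\delta)\gtrsim(N/h)\log(M/\delta)$.
\end{lemma}

Consider \MAMLA{} run on a single factor, with target $\Pi_1$.
We say that the factor \emph{traps} $h$ if there is a set $U$ with $\Pi_1(U)\ge1/M$ such that the acceptance rate has mean at most $10e^{-L}$ under $\Pi_1(\cdot\mid U)$.

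\begin{lemma}\label{lem:trap}
If some factor traps $h$, then the product has $\tmix(h;M,\delta)\gtrsim\tau_\star$.
\end{lemma}

\begin{lemma}\label{lem:traps}
There are universal constants $1\le C_1\le C_2$ such that:
\begin{enumerate}
\item $\Slow$ traps every $h\ge\tau_\star^6$;
\item $\Geom$ traps every $h$ with $C_1\min\{L/d,L^2/d^\gamma\}\le h\le\tau_\star^6$;
\item $\Curv$ traps every $h$ with $C_2L/(\lambda d)\le h\le C_1L/d$;
\item $\Tilt$ traps every $h$ with $C_2L/\beta^{3/2}\le h\le C_1L/d$.
\end{enumerate}
\end{lemma}
The constant $c$ in the hypothesis $L\le c\sqrt d$ is chosen after $C_1$ and $C_2$.

\subsection{Complete proofs of Theorems~\ref{thm:upper} and~\ref{thm:lower}}\label{sec:thms}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Lemmas~\ref{lem:accept}--\ref{lem:transfer} give $\gap(h)^{-1}\lesssim1+\min\{1/\mu,\nu\}/h$.
The second term is at least $1$, because $h\mu\le h\lambda\le1$ and $h\le1\le\nu$.
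Now apply \eqref{eq:l2}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The instance is admissible by Lemma~\ref{lem:valid}.
If $h\le3C_2L^2/\Lambda$, then $h\le3C_2L^2/d$ is small, and Lemma~\ref{lem:slow} gives $\tmix\gtrsim\tau_\star/L^2$.
Otherwise $h\ge C_2L^2/\max\{d^\gamma,\lambda d,\beta^{3/2}\}$.
If this maximum is $d^\gamma$, or if $h\ge C_1L/d$, then part 1 or 2 of Lemma~\ref{lem:traps} applies.
In the remaining cases part 3 or 4 applies.
Lemma~\ref{lem:trap} then gives $\tmix\gtrsim\tau_\star$.
\end{proof}

\subsection{Proofs of the lemmas for the upper bound}\label{sec:upper}

\subsubsection{The acceptance ratio in a local frame}\label{sec:frame}
The algorithm is affine invariant, and is unaffected by adding an affine function to $\phi$.
So we may assume that the current point is $0$, that $\nabla\phi(0)=0$, and that $\nabla^2\phi(0)=I$.
Put
\begin{gather*}
k=h\nabla f(0),\qquad w=\sqrt{2h}\,\xi,\qquad v=w-k,\\
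z=\nabla\psi(v),\qquad S=\nabla^2\psi(v),\qquad\Delta=\nabla f(z)-\nabla f(0).
\end{gather*}
The last term of \eqref{eq:A} is $-\|v-k-h\Delta\|_S^2/(4h)$.
Expanding it, and using $|w|^2-|v-k|^2=4\langle k,v\rangle$, gives $\cA=\cA_0+\cA_1$, where
\begin{align}
\cA_0&=\frac32\log\det S-\frac R{4h},\qquad R=(S-I)[v-k,v-k]+4\langle k,z-v\rangle,\label{eq:A0}\\
\cA_1&=D+\Big\langle\Delta,\,Sv-z-\frac12Sw\Big\rangle-\frac h4\|\Delta\|_S^2,\qquad D=f(0)-f(z)+\langle\nabla f(z),z\rangle.\label{eq:A1}
\end{align}
Thus $\cA_0$ is the log-ratio for the linearisation of $f$.
By Proposition~\ref{prop:sc},
\begin{equation}\label{eq:local}
\|S-I\|\lesssim|v|\quad\text{and}\quad|z-v|\lesssim|v|^2\qquad\text{when }|v|\le1/10.
\end{equation}

Let $T=\nabla^3\psi(0)=-\nabla^3\phi(0)$.
The linear part of $\log\det S$ is $\tr T[v]$, and the cubic part of $R$ is
\begin{equation}\label{eq:R3}
\begin{aligned}
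R_3&=T[v,v-k,v-k]+2T[k,v,v]\\
&=T[w,w,w]-3T[w,w,k]+4T[w,k,k]-2T[k,k,k].
\end{aligned}
\end{equation}
The leading part $\mathcal H=\frac32\tr T[v]-R_3/(4h)$ of $\cA_0$ therefore satisfies
\begin{multline}\label{eq:H}
-4h\mathcal H=\big(T[w,w,w]-6h\,\tr T[w]\big)-3\big(T[w,w,k]-2h\,\tr T[k]\big)\\
+4T[w,k,k]-2T[k,k,k].
\end{multline}
The two brackets are Hermite polynomials in $w\sim\mathcal N(0,2hI)$, with second moments $6(2h)^3\|T\|_F^2$ and $2(2h)^2\|T[k]\|_F^2$.
(Gaussian polynomial estimates of this kind are used for the Dikin walk by \citealp{sv}.)
Since $T$ has norm at most $2$,
\begin{equation}\label{eq:H2}
\E\mathcal H^2\lesssim h\|T\|_F^2+\|T[k]\|_F^2+|k|^4/h+|k|^6/h^2.
\end{equation}

We need two more facts when $\phi\in\F_{3/2}$:
\begin{equation}\label{eq:facts}
\|T\|_F^2\le9d,\qquad\qquad\|\nabla^j\psi(v)\|\lesssim1\quad\text{for }2\le j\le6,\ |v|\le1/10.
\end{equation}
For the first, put $a_i=-\nabla q_i(0)/q_i(0)$ and $B_i=-\nabla^2q_i/q_i(0)\succeq0$.
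Then $\sum_i(a_ia_i^\top+B_i)=I$, and $-T$ is the symmetrisation of $\sum_ia_i\otimes B_i'$, where $B_i'=2a_ia_i^\top+3B_i\preceq3I$.
The Gram matrix of the $a_i$ has norm at most $1$, so $\|T\|_F^2\le\sum_i\|B_i'\|_F^2\le3\sum_i\tr B_i'\le9d$.

For the second, concavity gives $q_i(x+tu)=q_i(x)(1-t\theta_{i1})(1-t\theta_{i2})$ with real $\theta_{il}$.
Hence $|\nabla^j\phi(x)[u,\dots,u]|=(j-1)!\,|\sum_{i,l}\theta_{il}^j|\le(j-1)!\,\|u\|_x^j$ for $j\ge2$.
By polarisation, these derivatives have bounded norm in the local frame at $x$, for $j\le6$.
In that frame, the derivatives of the inverse map $\nabla\psi$ are finite sums of compositions of the derivatives of $\nabla\phi$, so they are bounded too.
By Proposition~\ref{prop:sc}, the local norms at dual points with $|v|\le1/10$ are comparable to $|\cdot|$.

\subsubsection{Proof of Lemma~\ref{lem:accept}}
\begin{proof}
Let $\varepsilon=h\Lambda\le c$.
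Then
\begin{equation}\label{eq:eps}
hd^\gamma\le\varepsilon,\qquad h\lambda d\le\varepsilon,\qquad|k|\le h\beta\le\varepsilon,\qquad|k|^3/h\le\varepsilon^2.
\end{equation}
The event $\mathfrak E=\{|\xi|^2\le100d\}$ has probability at least $0.99$.
On it, $|w|\lesssim\sqrt{hd}$ and $|v|,|z|\le1/10$.
We will show that $\cA\ge-Z$ on $\mathfrak E$, for a random variable $Z\ge0$ with $\E Z\lesssim\sqrt\varepsilon$.
The rejection probability is then at most $0.01+\E Z\le1/16$.

\paragraph*{Bounding $\cA_1$}
If $\lambda=0$ then $\cA_1=0$, so let $\lambda>0$.
On the ball of radius $1/2$ we have $\nabla^2f\preceq4\lambda I$.
Hence $u=\Delta/(4\lambda)$ satisfies $|u|\le|z|$ and lies in this ball.
The convex function $F=f-\langle\nabla f(z),\cdot\rangle$ is minimised at $z$, and $\nabla F(0)=-\Delta$.
Therefore
\[
D=F(0)-F(z)\ge F(0)-F(u)\ge|\Delta|^2/(8\lambda).
\]
Also $\frac h4\|\Delta\|_S^2\le|\Delta|^2/(16\lambda)$, and $|Sv-z-\frac12Sw|\lesssim|w|+|k|^2$ by \eqref{eq:local}.
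Completing the square in \eqref{eq:A1} gives, on $\mathfrak E$,
\[
\cA_1\ge-C\lambda(|w|^2+|k|^4)\ge-C\varepsilon.
\]

\paragraph*{Bounding $\cA_0$ when $\gamma=3$}
By \eqref{eq:local} and $d\beta\le d^3+\beta^{3/2}$, on $\mathfrak E$,
\[
|\cA_0|\lesssim d|v|+(|w|+|k|)^3/h\lesssim\sqrt{hd^3}+hd\beta+|k|^3/h\lesssim\sqrt\varepsilon.
\]

\paragraph*{Bounding $\cA_0$ when $\gamma=3/2$}
Here $\|T[k]\|_F^2\le4h^2d\beta^2\le4\varepsilon^2$, since $d$ and $\beta$ are both at most $\Lambda^{2/3}$.
So \eqref{eq:H2}--\eqref{eq:eps} give $\E\mathcal H^2\lesssim\varepsilon$.

Put $\rho^2=h(d+\beta)$.
Then $hd\le\rho^2$, $|k|\le\rho^2$ and $\rho^6/h\lesssim\varepsilon^2$, and $|w|\lesssim\rho$ on $\mathfrak E$.
By \eqref{eq:facts}, the first four derivatives of $v\mapsto\log\det\nabla^2\psi(v)$ have norm $O(d)$, being traces of products of bounded matrices.
Expand $\log\det S$, $S$ and $z$ to degree three in $v$, and substitute $v=w-k$ in \eqref{eq:A0}.
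With $Q=\nabla^4\psi(0)$, we obtain on $\mathfrak E$
\begin{gather*}
4h(\cA_0-\mathcal H)=V_{\mathrm{even}}(w)+V_{\mathrm{odd}}(w)+O(\rho^6),\\
V_{\mathrm{even}}(w)=3h\big(\tr Q[w,w]-\|T[w]\|_F^2\big)-\tfrac12Q[w,w,w,w].
\end{gather*}
The polynomial $V_{\mathrm{odd}}$ is a sum of forms of degrees $1$, $3$ and $5$, with norms $O(hd|k|)$, $O(hd+|k|)$ and $O(1)$ respectively.
Thus, in $V=V_{\mathrm{even}}+V_{\mathrm{odd}}$, the form of degree $j$ has norm $O(\rho^{4-j})$.
It follows that $\E|\nabla V(w)|^2\lesssim\rho^6$, and the Gaussian Poincar\'e inequality gives $\Var(V)\lesssim h\rho^6$.
In the mean, the odd part vanishes and the terms containing $Q$ cancel:
\[
\E V=6h^2\Big(\sum_{i,j}Q_{iijj}-\|T\|_F^2\Big)-6h^2\sum_{i,j}Q_{iijj}=-6h^2\|T\|_F^2.
\]
Hence $\E|V|/h\lesssim hd+\sqrt{\rho^6/h}\lesssim\varepsilon$, and we may take $Z=|\mathcal H|+|V|/(4h)+C\varepsilon$.

\paragraph*{Bounding $\cA_0$ when $\gamma=1$}
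Let $A$ be the matrix with rows $a_i^\top$.
Then $A^\top A=I$, $\sum_i|a_i|^4\le d$, and $T[u]=-2A^\top\diag(Au)A$.
In particular $\|T[k]\|_F\le2|k|$, and again $\E\mathcal H^2\lesssim\varepsilon$.

Put $s=Az$, $p=Av$ and $\eta=\|Aw\|_4+|k|$, and let operations on vectors act entrywise.
The equation $v=\nabla\phi(z)$ reads
\[
v=z+A^\top\frac{s^2}{1-s}.
\]
On $\mathfrak E$ we have $\|s\|_4\le|s|\le1/10$, so $|p-s|\le2\|s\|_4^2\le\|s\|_4/5$.
This gives $\|s\|_4\le2\|p\|_4\le2\eta$ and $|p-s|\lesssim\eta^2$.
Next, $S^{-1}=I+E$, where $E=A^\top\diag(e)A$ and $e=(1-s)^{-2}-1$.
The vector $e$ satisfies $\|e\|_4\lesssim\eta$ and $|e-2p|\lesssim\eta^2$.
Let $u=v-k$, so that $\|Au\|_4\le2\eta$.
Using $S-I=-E+ESE$ and H\"older's inequality,
\begin{align*}
\log\det S-\tr T[v]&\ge-\tr E-\tr T[v]=-\textstyle\sum_i|a_i|^2(e_i-2p_i)\ge-C\sqrt d\,\eta^2,\\
\big|(S-I-T[v])[u,u]\big|&\lesssim\big(|e-2p|+\|e\|_4^2\big)\|Au\|_4^2\lesssim\eta^4,\\
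\big|\langle k,z-v\rangle-\tfrac12T[k,v,v]\big|&\lesssim\|Ak\|_4\big(|p-s|\,\|p+s\|_4+\|s\|_4^3\big)\lesssim\eta^4.
\end{align*}
Since $\sqrt d\,\eta^2\le hd+\eta^4/h$, we get $\cA_0\ge\mathcal H-C(hd+\eta^4/h)$ on $\mathfrak E$.
Finally $\E\eta^4\lesssim h^2\sum_i|a_i|^4+|k|^4\lesssim h\varepsilon$.
This proves $a(x)\ge15/16$ in all three cases.

\paragraph*{One-step overlap}
Let $d_\phi(x,x')\le c\sqrt h$.
In the frame at $x$ we have $r=|x'|\le2c\sqrt h$.
The two proposals are the images under $\nabla\psi$ of two Gaussians.
Their means differ by $O(r+h\lambda r)=O(r)$, and their covariances are $2hI$ and $2h(I+O(r))$.
The Kullback--Leibler divergence is therefore $O(r^2/h+dr^2)=O(c^2)$.
By Pinsker's inequality, the proposals are within $1/8$ in total variation.
Each of the two filters adds at most $1/16$.
\end{proof}

\subsubsection{Proofs of Lemmas~\ref{lem:poincare} and~\ref{lem:transfer}}
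\begin{proof}[Proof of Lemma~\ref{lem:poincare}]
If $\mu>0$, the inequality $\Var_\Pi(u)\le\int\|\nabla u\|^2_{(\nabla^2f)^{-1}}d\Pi$ of \citet{bl} gives $C_{\mathrm P}\le1/\mu$.

For the other bound we use the cross-ratio inequalities of \citet{lv} and \citet{llv}, restated in \citet[Propositions 5.4 and 5.5]{sww}.
Together they say the following.
If $\Pi$ is log-concave, $\phi$ is $\nu$-symmetric, and $\|x-x'\|_x\ge t$ for all $x\in U_1$ and $x'\in U_2$, then
\[
\Pi(\K\setminus(U_1\cup U_2))\ge t\,\nu^{-1/2}\,\Pi(U_1)\Pi(U_2).
\]
By Proposition~\ref{prop:sc}, sets at $d_\phi$-distance $\epsilon$ satisfy this hypothesis with $t=1-e^{-\epsilon}$.
Letting $\epsilon\to0$ shows that the Cheeger constant of $(\Pi,d_\phi)$ is at least $1/(2\sqrt\nu)$.
Cheeger's inequality gives $C_{\mathrm P}\le16\nu$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:transfer}]
It suffices to consider bounded $u$.
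Let $s(x)^2=\int(u(z)-u(x))^2\,\cT_x(dz)$, so that $\int s^2d\Pi=2\mathcal E(u)$.
Let $g(x)$ be a median of $u$ under $\cT_x$.
If $d_\phi(x,x')\le2r$, then Chebyshev's inequality gives $\cT_{x'}(|u-u(x)|>3s(x))\le\frac19+\frac14<\frac12$.
Consequently
\begin{equation}\label{eq:median}
|g(x')-u(x)|\le3s(x)\qquad\text{whenever }d_\phi(x,x')\le2r.
\end{equation}
Define $g_t(x)=\sup\{g(x'):d_\phi(x,x')\le t\}$ and $\bar u(x)=r^{-1}\int_0^rg_t(x)\,dt$.
Then $|\bar u-u|\le3s$.

Let $\epsilon=d_\phi(x,x')\le r/2$.
Since $g_t(x')\le g_{t+\epsilon}(x)$,
\[
\bar u(x')-\bar u(x)\le\frac\epsilon r\big(g_{r+\epsilon}(x)-g(x)\big),
\]
and the same holds with $x$ and $x'$ exchanged.
Both right-hand sides involve only points within $2r$ of $x$.
So \eqref{eq:median} gives $|\bar u(x')-\bar u(x)|\le6s(x)\epsilon/r$.
As $s$ is bounded, $\bar u$ is locally Lipschitz, with $\|\nabla\bar u(x)\|_x^*\le6s(x)/r$ almost everywhere.
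Therefore
\[
\Var_\Pi(u)\le2\int(u-\bar u)^2d\Pi+2\Var_\Pi(\bar u)\le\Big(18+\frac{72C_{\mathrm P}}{r^2}\Big)\int s^2d\Pi.\qedhere
\]
\end{proof}

\subsection{Proofs of the lemmas for the lower bound}\label{sec:lower}
For $y=\varphi'(x)=2x/(1-x^2)$, write $\langle y\rangle=\sqrt{1+y^2}$.
Direct calculation gives
\begin{equation}\label{eq:1d}
x=\frac y{1+\langle y\rangle},\qquad\langle y\rangle^2\le\varphi''(x)=\frac{2(1+x^2)}{(1-x^2)^2}\le2\langle y\rangle^2,\qquad
\frac{\varphi'''(x)}{\varphi''(x)^{3/2}}\ge1\ \text{ for }x\ge\tfrac12.
\end{equation}
On $\Slow$, put $\eta=h/N$ and $\theta=\mu N\le1/4$.
In the coordinate $y=\varphi'(x)$, the proposal and the stationary tails are
\begin{equation}\label{eq:slow}
y'=(1-\eta\theta)y+\sqrt{2\eta\varphi''(x)}\,\xi,\qquad\Pi(|y|>t)\asymp t^{-1-\theta}\quad(t\ge1).
\end{equation}

\subsubsection{Proof of Lemma~\ref{lem:valid}}
\begin{proof}
We first examine \eqref{eq:psi3}.
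Along a line with direction $u$, write $r'=a$ and $b^2=|u|^2-a^2$.
Then $r''=b^2/r$ and $r'''=-3ab^2/r^2$.
With $p=a/(1+r)$ and $q^2=b^2/(1+r)$, the chain rule gives
\[
\psi''=p^2+q^2,\qquad|\psi'''|=|2p^3+3pq^2|\le2(p^2+q^2)^{3/2}.
\]
So $\psi$ is self-concordant.
Its gradient $y/(1+r)$ is a diffeomorphism onto the open unit ball, and hence $\phi\in\F_3$.
The tangential and radial eigenvalues of $\nabla^2\psi$ are
\begin{equation}\label{eq:eig3}
\frac1{1+r}\qquad\text{and}\qquad\frac{1+n^{-2}/r}{(1+r)^2}\in\Big[\frac1{(1+r)^2},\frac1{1+r}\Big].
\end{equation}
For the log-barrier of the ball, at a primal point with $s=|x|^2$, the corresponding eigenvalues are
\begin{equation}\label{eq:eig2}
\frac{1-s}2\qquad\text{and}\qquad\frac{(1-s)^2}{2(1+s)}.
\end{equation}
At $x=y/(1+r)$ we have $1-s\le2(1-|x|)\le4/(1+r)$.
So $\nabla^2\phi$ is at most $8$ times the Hessian of the log-barrier, and $\phi$ is $16$-symmetric.

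The classes $\F_\gamma$ are closed under products, which gives $(\mathbf A_1)$.
Symmetry parameters add under products, and $\varphi$ is the barrier of two linear constraints or of one quadratic constraint.
This gives the claims for $\mu=\lambda=\beta=0$.

The square root in $\Curv$ is convex and $\sqrt{\lambda L}$-Lipschitz, and its Hessian is at most $\lambda I\preceq\frac\lambda2\nabla^2\phi$.
Since $\mu\le\lambda/2$, $(\mathbf A_2)$ follows.
By \eqref{eq:1d}, \eqref{eq:eig3} and \eqref{eq:eig2}, the product satisfies $\|\nabla\phi\|_x^{*2}\le N+d$ and $\nabla^2\phi\succeq I$.
Hence
\[
\|\nabla f\|_x^*\le\mu\sqrt{N+d}+\sqrt{\lambda L}+\beta/2\le2\sqrt{\lambda d}+\beta/2\le\beta.\qedhere
\]
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:slow}}
\begin{proof}
Let $x$ and $y$ be the coordinates of $\Slow$, and let primes denote proposed values.
By \eqref{eq:slow}, $\zeta=(y'-y)/\langle y\rangle$ is Gaussian, with mean at most $\eta/4$ in absolute value and variance in $[2\eta,4\eta]$.

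\paragraph*{Dependence on $\delta$}
We have $|x'-x|\le4|\zeta|$.
This follows from \eqref{eq:1d} if $|\zeta|\le1/2$, and is trivial otherwise.
So the function $u=x$ has $\mathcal E(u)\lesssim\eta$.
It also has mean zero, $|u|\le1$ and $\|u\|_{L^2(\Pi)}^2\gtrsim1$.
Start from the $2$-warm distribution $\Pi_0=(1+u)\Pi$.
Since $\bT\succeq0$, Jensen's inequality for the spectral measure of $u$ gives
\[
2\,\TV(\Pi_0\bT^j,\Pi)\ge\langle u,\bT^ju\rangle\ge c(1-C\eta)^j.
\]
Hence $\tmix\gtrsim\eta^{-1}\log(c/\delta)$.

\paragraph*{Dependence on $M$}
The filter couples $\Slow$ to the other factors, so we use the weight method of \citet{davies}, which needs only reversibility.
Let $W=\langle y\rangle^{3/4}$ and $J=\log(W'/W)$.
If $|\zeta|\le1/2$, then $\cosh J-1\lesssim\zeta^2$.
If $|\zeta|>1/2$, then
\[
\cosh J\le(1+|\zeta|)^{3/4}+\big|\zeta+y/\langle y\rangle\big|^{-3/4},
\]
and in this region the density of $\zeta$ is at most $C\eta e^{-c\zeta^2}$.
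So $\E(\cosh J-1)\le C\eta$ for the proposal from any point.
The same bound holds for a step of $\bT$, because staying in place contributes zero.

The operator $Bu=W\,\bT(u/W)$ is bounded on complex $L^2(\Pi)$ by Schur's test.
By reversibility,
\[
|\langle u,Bu\rangle|\le\E\big[|u(X_0)|\,|u(X_1)|\cosh J\big]\le(1+C\eta)\|u\|^2,
\]
where $(X_0,X_1)$ is a stationary step of $\bT$.
Berger's power inequality \citep{pearcy} states that the numerical radius of $B^j$ is at most the $j$th power of that of $B$.
The norm is at most twice the numerical radius, so $\|B^j\|\le2e^{C\eta j}$.

Choose $U=\{|y|>t_0\}$ of mass $1/M$, and $U'=\{|y|\le t_1\}$ of mass $1/2$.
By \eqref{eq:slow}, $t_0\gtrsim M^{4/5}$ and $t_1\lesssim1$.
Started from $\Pi(\cdot\mid U)$, the chain lies in $U'$ at time $j$ with probability
\[
M\big\langle\mathbf 1_U/W,\,B^j(W\mathbf 1_{U'})\big\rangle\lesssim M\cdot M^{-1/2}M^{-3/5}e^{C\eta j}=M^{-1/10}e^{C\eta j}.
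\]
This is below $1/4$ for $j\le c\eta^{-1}\log M$.
Since $M$ is large, the two lower bounds together prove the lemma.
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:trap}}
\begin{proof}
If $\Pi_1(U)>1/2$, replace $U$ by a subset of mass $1/2$; this at most doubles the mean acceptance rate.
Start the trapping factor from $\Pi_1(\cdot\mid U)$, and the other factors independently from their targets.
This start is $M$-warm.

Write $\cA=\cA'+\cA''$, where $\cA'$ comes from the trapping factor.
The two terms are independent, and $\E e^{\cA''}=1$ by the definition of the log-ratio.
Since $t\mapsto\min\{1,e^{\cA'}t\}$ is concave,
\[
\E\min\{1,e^\cA\}\le\E\min\{1,e^{\cA'}\}\le20/\tau_\star.
\]
The lazy chain therefore moves within $j$ steps with probability at most $10j/\tau_\star$.
Its distance from $\Pi$ at time $j$ is at least $1/2-10j/\tau_\star$.
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:traps}}
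\begin{proof}
Throughout, all objects refer to the factor under discussion, and $n$ is its dimension.

\paragraph*{The factor $\Slow$}
In stationarity, a move into $\{|y|>t\}$ is proposed and accepted with probability at most $\Pi(|y|>t)\lesssim1/t$.
By \eqref{eq:slow}, a move into $\{|y|\le t\}$ is proposed with probability $O(t/\sqrt\eta)$.
Taking $t=\eta^{1/4}$ gives
\begin{equation}\label{eq:huge}
\textstyle\int a\,d\Pi\lesssim\eta^{-1/4}\qquad(\eta\ge1).
\end{equation}
If $h\ge\tau_\star^6$ then $\eta\ge\tau_\star^5$, so we may take $U$ to be the whole interval.

\paragraph*{The factor $\Geom$ for $\gamma=1$}
Let $\cA$ be the log-ratio of one coordinate started in stationarity, and let $\mathfrak a=\E e^{\cA/2}$.
The mean acceptance rate on the cube is at most $\mathfrak a^n$.
It suffices to show that
\[
1-\mathfrak a=\tfrac12\E(1-e^{\cA/2})^2\gtrsim\min\{h,1\}\qquad\text{uniformly in }\mu\in[0,1/4],
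\]
since then $\mathfrak a^n\le e^{-L}$ for $h\ge C_1L/d$.

For small $h$, consider the event $\{x\ge1/2,\ 2\le\xi\le3\}$, whose probability is bounded below.
In the local frame, $|k|\le h$, and $T\le-1$ by \eqref{eq:1d}.
So \eqref{eq:A0}, \eqref{eq:A1}, \eqref{eq:H} and \eqref{eq:facts} give
\[
\cA=-T\sqrt{h/2}\,(\xi^3-3\xi)+O(h)\gtrsim\sqrt h.
\]
For large $h$, the Cauchy--Schwarz inequality and \eqref{eq:huge} with $N=1$ give $\mathfrak a^2\le2\int a\,d\Pi\le1/4$.
On the remaining compact set of pairs $(h,\mu)$, the function $1-\mathfrak a$ is lower semicontinuous by Fatou's lemma.
It is positive there, because $\cA$ is continuous in $(x,\xi)$ and tends to $+\infty$ when $x=0$ and $\xi\to\infty$.

\paragraph*{From a point to a set}
In the remaining cases $\tau_\star^{-1}\le h\le\tau_\star^6$.
It is enough to find a point $x_\star$, with dual point $y_\star$, such that
\begin{equation}\label{eq:point}
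|y_\star|\le\tau_\star,\qquad f(x_\star)-\min f\lesssim\beta+L,\qquad\mathbb P(\cA>-L)\le3e^{-L}\text{ from }x_\star.
\end{equation}
To see this, note that each remaining factor satisfies $c(1+|y|)^{-2}I\preceq\nabla^2\psi(y)\preceq I$.
Self-concordance gives $\|\nabla^3\psi\|\le2$, and $(\mathbf A_2)$--$(\mathbf A_3)$ hold with $\lambda,\beta\le\tau_\star$.
So every function of the dual point that occurs in \eqref{eq:mla} and \eqref{eq:A} is bounded, together with its first derivative, by $(\tau_\star(1+|y|))^C$.
For fixed $\xi$ with $|\xi|\le\tau_\star$, it follows that $\cA$ is a $\tau_\star^C$-Lipschitz function of the starting point $y$ on $\{|y-y_\star|\le1\}$.

Let $U$ be a dual ball of radius $\tau_\star^{-C}$ about $y_\star$, on which $\cA$ and $f$ change by at most $1$.
Since $\mathbb P(|\xi|>\tau_\star)\le e^{-L}$, we have $a\le10e^{-L}$ on $U$.
The dual density is $e^{-f}\det\nabla^2\psi/\int e^{-f}$, and $\int e^{-f}\le2^ne^{-\min f}$.
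Both the volume of $U$ and the determinant on $U$ are at least $\tau_\star^{-Cn}$.
Hence $\Pi(U)\ge e^{-C(dL+\beta)}\ge1/M$.

\paragraph*{The log-ratio at the centre}
For the two balls and for $\Curv$ we take $x_\star=0$, which minimises both $f$ and $\phi$.
Let $y=\nabla\phi(z)$ be the dual proposal, $S=\nabla^2\psi(y)$ and $S_0=\nabla^2\psi(0)$.
Dropping the term $-\frac h4\|\nabla f(z)\|_S^2$ from \eqref{eq:A} gives $\cA\le G+B_f$, where
\[
G=\frac32\log\det(S_0^{-1}S)+\frac{(S_0-S)[y,y]}{4h},\qquad B_f=f(0)-f(z)+\frac12\langle Sy,\nabla f(z)\rangle.
\]
By \eqref{eq:1d}, \eqref{eq:eig3} and \eqref{eq:eig2}, the function $t\mapsto\nabla^2\psi(ty)[y,y]$ is nonincreasing on $[0,1]$.
Thus
\[
\phi(z)-\phi(0)=\int_0^1t\,\nabla^2\psi(ty)[y,y]\,dt\ge\tfrac12S[y,y],
\]
which says that $B_\phi\le0$.
As $B_f$ is linear in $f$, the summand $\mu\phi$ of the potential can be ignored.

We work on the event
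\[
\big||\xi|^2-n\big|\le4\sqrt{nL},\qquad\|\xi\|_4\le3n^{1/4}.
\]
Since $L\le c\sqrt d$, we have $4\sqrt{nL}\le n/4$.
The standard $\chi^2$ tail bounds and Gaussian concentration show that the event fails with probability at most $3e^{-L}$.

\paragraph*{The factor $\Geom$ for $\gamma=3$}
The second term of $G$ equals $\frac12|\xi|^2(1-\sigma)$, where $\sigma$ is the radial eigenvalue of $S_0^{-1}S$.
Here $S_0^{-1}=(1+1/n)I$, so \eqref{eq:eig3} gives $1-\sigma\le\log(1/\sigma)\le2\log(1+r)$.
Also $r\ge\sqrt{2h}\,|\xi|\ge\sqrt{hn}$.
Therefore
\[
G\le\frac32-\Big(\frac{3n}2-|\xi|^2\Big)\log(1+r)\le\frac32-\frac n4\log\big(1+\sqrt{hn}\big).
\]
This is at most $-L$ for all $h\ge C_1L^2/d^3$.

\paragraph*{The factor $\Geom$ for $\gamma=3/2$}
Let $s=|z|^2$.
By \eqref{eq:eig2}, $\log\det(S_0^{-1}S)\le n\log(1-s)\le-n(s+s^2/2)$, and the radial eigenvalue satisfies $1-\sigma\le3s$.
Therefore
\[
G\le\frac32s\,(|\xi|^2-n)-\frac34ns^2\le36L-\frac12ns^2.
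\]
The proposal equation gives $s/(1-s)^2=h|\xi|^2$, so $s\gtrsim\min\{1,hn\}$.
Thus $G\le-L$ for all $h\ge C_1\sqrt L/d^{3/2}$.
This completes part 2.

\paragraph*{The factor $\Curv$}
Here $y=2\sqrt h\,\xi$.
By \eqref{eq:1d}, the diagonal matrix $S_0^{-1}S$ has entries in $[1-y_i^2,1]$.
So $G\le2h\|\xi\|_4^4\lesssim hd$.
The same formulas give $|Sy|\le|z|$ and $z_i^2\ge(y_i^2-y_i^4)/4$.
As $h\le C_1L/d$ is small, $|z|^2\ge h|\xi|^2-4h^2\|\xi\|_4^4\gtrsim hd$.
The square root in the potential contributes at most
\[
L-\sqrt{\lambda L}\,|z|+\tfrac12\sqrt{\lambda L}\,|Sy|\le L-\tfrac12\sqrt{\lambda L}\,|z|
\]
to $B_f$.
Hence $\cA\le Chd+L-c\sqrt{\lambda Lhd}$.
This is at most $-L$ when $hd\le C_1L$ and $\lambda hd\ge C_2L$, if $C_2$ is large enough.

\paragraph*{The factor $\Tilt$}
Put $\kappa=(8hL)^{1/3}$.
Since $hL\le C_1L^2/d$, we may assume that $\kappa$ is as small as we wish.
Also $h\le\kappa\le h\beta/5$, because $h^2\beta^3\ge C_2^2L^2$.

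In the local frame at $x$, the drift is $k(x)=hf'(x)/\sqrt{\varphi''(x)}$.
It is at least $h\beta/5$ at $x=1/2$, and tends to $h\mu\le h/4$ as $x\to1$.
Choose $x_\star\in[1/2,1)$ with $k(x_\star)=\kappa$.
The summand $\mu\varphi$ contributes at most $h/4$ to the drift, so $|y_\star|\le\sqrt{\varphi''(x_\star)}\le\beta$.
This gives the first two conditions of \eqref{eq:point}.

With probability at least $1-2e^{-L}$ we have $\xi^2\le2L$, and then $|w|\le\kappa^{3/2}$.
Since $T\le-1$, equations \eqref{eq:R3} and \eqref{eq:facts} give
\[
R=R_3+O(\kappa^4)=-2T\kappa^3+O(\kappa^{7/2})\ge\kappa^3.
\]
Moreover $\log S=O(\kappa)$, and $\cA_1=O(\kappa^2)$ because $0\le f''\le\varphi''$.
By \eqref{eq:A0}, $\cA\le O(\kappa)-\kappa^3/(4h)=O(\kappa)-2L\le-L$.
\end{proof}

\subsection{Proofs of the propositions and corollaries in Section~\ref{sec:results}}\label{sec:rest}
Testing with the indicator of a set $U$ gives
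\begin{equation}\label{eq:indicator}
\gap(h)\le\frac{\sup_{x\in U}a(x)}{1-\Pi(U)}.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:nolip}]
Both summands of $\phi$ are self-concordant on $(0,1)$, because $24t^{-5}\le2(6t^{-4})^{3/2}$ and $12t^{-4}\le2(4t^{-3})^{3/2}$ for $t\le1$.
So $\phi\in\F_3$.

Put $F(y)=\phi(\psi'(y))\ge0$ and $S(y)=\psi''(y)$.
As $y\to+\infty$, we have $F\sim\sqrt{2y}$ and $S\sim y^{-3/2}/\sqrt2$.
As $y\to-\infty$, we have $F\asymp|y|^{2/3}$ and $S\asymp|y|^{-4/3}$.
Fix $h$ and $\xi$, let $y\to+\infty$, and allow constants to depend on $h$ and $\xi$.
The dual proposal is $y'=(1-h)y+O(y^{3/4})$, and \eqref{eq:A} becomes
\[
\cA=F(y)-F(y')-\frac{S(y')\,(y-(1-h)y')^2}{4h}+O(\log y).
\]
If $h>1$, then $F(y')\asymp y^{2/3}$, which dominates $F(y)$.
If $h=1$, the fraction is at least $cy^{-9/8}y^2$, which also dominates $F(y)$.
If $h=1-p^2$ with $0<p<1$, then
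\[
\frac\cA{\sqrt{2y}}\longrightarrow(1-p)\Big(1-\frac{(1+p)(1+p^2)^2}{8p^3}\Big)<0,
\]
since $1+p>2p$ and $1+p^2>2p$.
In every case $\cA\to-\infty$.
By dominated convergence, $a(x)\to0$ as $x\to1$.

Let $U$ be the interval of mass $1/M$ that ends at $1$, and put $\epsilon_M=\sup_Ua$.
Then $\epsilon_M\to0$, so \eqref{eq:indicator} gives $\gap(h)=0$.
Started from $\Pi(\cdot\mid U)$, the chain is at distance at least $e^{-j\epsilon_M}-1/M$ from $\Pi$ at time $j$.
Hence $\tmix(h;M,1/M)\ge\epsilon_M^{-1}\log(M/2)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ball}]
By affine invariance, let $\K$ be the unit ball.
The lower bound is Theorem~\ref{thm:upper} with $\nu=2$.
For the upper bound we may assume that $d$ is large.
Let $L=2\log d$ and $h_0=C_1\sqrt L/d^{3/2}$.

If $h\ge h_0$, the calculation for $\Geom$ with $\gamma=3/2$ and $n=d$ gives $a(0)\le4d^{-2}$; it used no upper bound on $h$.
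The function $a$ is continuous, so \eqref{eq:indicator} applied to small balls gives $\gap(h)\le4d^{-2}$.

If $h\le h_0$, we test with the coordinate functions, whose variances sum to $d/(d+2)$.
By \eqref{eq:eig2} and \eqref{eq:local}, a proposal with $|w|\le1/10$ satisfies
\[
|z-x|^2\le(1-|x|^2)\|z-x\|_x^2\lesssim(1-|x|^2)|w|^2.
\]
Now $\E_\Pi(1-|x|^2)=2/(d+2)$, and $\mathbb P(|w|>1/10)\lesssim\E|w|^8\lesssim(hd)^4$.
Hence $\gap(h)\lesssim\E|z-x|^2\lesssim h+(hd)^4\lesssim h_0$.
\end{proof}

\begin{proof}[Proofs of Corollaries~\ref{cor:uniform} and~\ref{cor:dir}]
For $f=0$ we have $\mu=\lambda=\beta=0$, and $\nu\le2m$ for log-barriers.
Theorem~\ref{thm:upper} gives the upper bounds.
For the lower bounds, apply Theorem~\ref{thm:lower} with $N=\lfloor m/4\rfloor$, $N=m-1$ and $N=\lfloor(\nu-16)/2\rfloor$ respectively.
In each case $Nd^\gamma\asymp B$, so the two definitions of $L$ differ by $O(1)$.

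For the Dirichlet distribution, $(\mathbf A_2)$ and $(\mathbf A_3)$ hold with $\mu=a_{\min}$, $\lambda=a_{\max}$ and $\beta=|a|$ \citep[proof of Corollary 3.3]{sww}.
Apply Theorem~\ref{thm:upper} with $\gamma=1$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
From cold starts, and in the parameter range of Theorem~\ref{thm:lower}, the worst-case cost of \MAMLA{} is governed by $d^\gamma+\lambda d+\beta^{3/2}$ up to logarithms.
The improvement that \citet{sww} anticipated does occur, by a factor $d^2$ for polytopes and $d^{3/2}$ for quadratic constraints.
Under self-concordance alone their exponent $3$ is optimal, and their Lipschitz assumption cannot be dropped.

Theorem~\ref{thm:lower} has two limits of scope.
It needs $\log M=\widetilde\Omega(d+\beta)$, so it rules out better guarantees that hold for all $M$, but says nothing about starts with bounded $M$.
It also concerns a step size that stays fixed during the run, and does not apply to randomised or adaptive step sizes.

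\end{document}
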